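# Multivariate Varying-coefficient Models without the Exposure Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for multivariate varying-coefficient models presuppose that the exposure variable has been correctly chosen and recorded. We show that, under a Tucker structure, it need not be observed. The exposure may have any dimension and may depend on the predictors, subject to an overlap condition, and the coefficient functions need not be smooth. Let $R_2$ be the number of principal functions and $R_3$ the response rank. A generic model is identified from the predictors and responses alone when $R_3>R_2$. For well-conditioned models of any ranks, we construct a polynomial-time estimator that finds the relevant predictors and all three ranks. It estimates the span of the coefficient matrices at the minimax rate, once the sample size is polynomial in the relevant dimensions and logarithmic in the number of predictors. At bounded noise levels, observing the exposure and knowing the principal functions would not improve this rate. For random cores the transition at $R_3/R_2=1$ is sharp: above it by any fixed margin, polynomial time suffices, and below it by any fixed margin, the sample size must be exponential in $R_2$.

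*Key words and phrases:* Identifiability; latent effect modification; minimax rate; semidefinite programming; Tucker low rank.

## 1. Introduction

A varying-coefficient model (Hastie and Tibshirani, 1993) describes how an exposure modifies the effects of predictors. Its multivariate version (MVCM) has one unknown function for each pair of a predictor and a response, so structure is indispensable. Jiang et al. (2013), He et al. (2018), and Lian and Ma (2013) reduced the dimension of the predictors, the functions, and the responses, respectively. Zhang et al. (2024) recognized these reductions as the three ranks $(R_1,R_2,R_3)$ of one Tucker decomposition. They proved an oracle inequality for the global minimizer of a nonconvex criterion, and noted that computing it and efficiently tuning the ranks remain unresolved.

All of this work takes the exposure as given. Yet in gene–environment studies, the variable that modifies genetic effects is often unknown or unrecorded. Without it, the MVCM becomes a random coefficient model (Beran and Hall, 1992). If the responses share their regressors, the joint law of unrestricted coefficients is not identified even when they are independent of the regressors (Masten, 2018). An exposure such as body weight is not independent of them.

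Several literatures come close to this problem. Covariance regression (Hoff and Niu, 2012; Kim and Zhang, 2024) specifies the conditional covariance parametrically. In the random-effects form of Hoff and Niu, the latent effects have a covariance that does not depend on the predictors. Bing et al. (2022) treat hidden variables that enter additively. Jiang and Ning (2022) allow interactions with hidden variables but project all of them out, which generically requires more responses than the product of the numbers of predictors and hidden variables. Chamberlain (1992) allows arbitrary dependence and derives efficiency bounds, given identification of the common parameter. Self-calibration (Ling and Strohmer, 2018) corresponds to $R_2=1$. Column-wise low-rank sensing (Nayer and Vaswani, 2023) allows larger $R_2$, but uses unstructured Gaussian measurements drawn independently of the coefficients. We know of no global estimation guarantee for the Tucker MVCM with an unobserved, dependent exposure.

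We show that the problem is governed by a comparison of two of the ranks in Zhang et al. (2024). When $R_3>R_2$, the exposure is generically unnecessary for identification (Theorem 1). Under a conditioning assumption, the tensor structure can be estimated in polynomial time at the minimax rate, with no logarithmic loss and no rank tuning (Theorems 2 and 3). The exponent of the running time does not depend on the ranks. Random cores are well conditioned if $R_3\ge(1+\gamma)R_2$, and cannot be learned from subexponentially many observations if $R_3\le(1-\gamma)R_2$ (Theorem 4). When $R_3/R_2$ is large, a simpler procedure needs only about $pR_2$ observations (Theorem 5).

Section 2 sets out the model. Sections 3 and 4 describe the estimating equation and the algorithm. Section 5 states the theory, and Section 6 discusses its limits. All proofs are in the Supplementary Material that follows the references.

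## 2. Model

Let $y\in\mathbb R^q$ and $x\in\mathbb R^p$, and let the exposure $t$ take values in an arbitrary measurable space. The Tucker MVCM is
$$
y=F(t)^\top x+\epsilon,\qquad F(t)^\top=\sum_{k=1}^{R_2}\beta_k(t)H_k,\qquad H_k=\boldsymbol C S_k\boldsymbol A^\top. \tag{2.1}
$$
Here $\boldsymbol A\in\mathbb R^{p\times R_1}$ and $\boldsymbol C\in\mathbb R^{q\times R_3}$ have orthonormal columns, the $S_k$ are the slices of the core, and the ranks are minimal. The relevant predictors correspond to the $s$ nonzero rows of $\boldsymbol A$. We take the matrices $H_k$, rather than the functions $\beta_k$, to be orthonormal.

**We observe $n$ independent copies of $(x,y)$ only.** The target is the coefficient space $\mathcal H=\operatorname{span}(H_1,\dots,H_{R_2})$. It determines the ranks and the relevant predictors, and it determines both loadings and the core up to changes of basis. Its number of free parameters is
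$$
\mathrm{df}=R_1(s-R_1)+R_3(q-R_3)+R_2(R_1R_3-R_2).
$$

A tensor $U=(U_1,\dots,U_{R_2})$ of $q\times p$ matrices is identified with the linear map $v\mapsto Uv=\sum_kv_kU_k$, whose adjoint is $U^\top$. Its matricizations $U_{(1)},U_{(2)},U_{(3)}$ have $p$, $R_2$, and $q$ rows. We put $U(x)=(U_1x,\dots,U_{R_2}x)\in\mathbb R^{q\times R_2}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for Schatten norms. The norms $|\cdot|_1$ and $|\cdot|_\infty$ apply to entries, or to the coefficients of a polynomial. Orthogonal projections onto a subspace or column space are denoted by $P$ with a subscript, and $P^\perp=I-P$.

Set $h=H(x)$, $w=\beta(t)$, and $\Gamma(x)=\mathbb E(ww^\top\mid x)$. Then $y=hw+\epsilon$, and for independent isotropic noise
$$
\mathbb E(yy^\top\mid x)-\sigma^2I=h\,\Gamma(x)\,h^\top. \tag{2.2}
$$
The function $\Gamma$ is unknown and need not be continuous. Thus (2.2) cannot be fitted by a parametric regression or by smoothing in $x$.

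## 3. Exposure-free Estimation

Let $H^0$ be an orthonormal basis of a preliminary estimate $\mathcal H^0$. We remove the ambiguity of basis by working in the affine space $\mathcal A=\{U:(H^0)^\top U=I\}$. For $U\in\mathcal A$, put $u=U(x)$ and $\psi(u)=(u^\top u+a^2I)^{-1}u^\top$, where $a>0$. Define the estimating function
$$
g(U)_k=\{\psi(u)y\}_k\,(P_u^\perp y)\,x^\top,\qquad k=1,\dots,R_2. \tag{3.1}
$$
The residual $P_u^\perp y$ eliminates the individual coefficients, as in Chamberlain (1992), and $\psi(u)y$ is a ridge estimate of them. Given a closed convex set $\mathcal C\subset\mathcal A$, we start anywhere in $\mathcal C$ and iterate
$$
U\leftarrow\Pi_{\mathcal C}\{U+\alpha\widehat g(U)\}. \tag{3.2}
$$
Here $\Pi_{\mathcal C}$ is the Euclidean projection, and $\widehat g(U)$ estimates $\mathbb Eg(U)$ from a fresh batch. This resembles the iteration of Nayer and Vaswani (2023). The main difficulty is to compute a convex set that contains the truth and on all of which (3.2) contracts.

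## 4. Computation

### 4.1 Moment Constraints

For an $\mathbb R^q$-valued polynomial $z=z(x)$ of degree at most $m$, and a symmetric operator $K$ on $\mathbb R^{q\times p}$, let
$$
Q(z)=\mathbb E\{(z^\top y)^2-\sigma^2\|z\|^2\},\qquad Q_K(z)=\mathbb E\langle zx^\top,K(zx^\top)\rangle .
$$
Quadratic forms are identified with their matrices in the monomial basis. Their entries involve the means of $f(x)$ and $f(x)(yy^\top-\sigma^2I)$ for monomials $f$ of degree at most $2m+2$. A hat indicates that these means are replaced by entrywise median-of-means estimates.

Write $X\succeq_\nu0$ if $X+E\succeq0$ for some $E$ with $|E|_\infty\le2\nu$; Datta and Zou (2017) use a similar correction. Call $K$ *dominated* if
$$
0\preceq K\preceq5I,\qquad |K|_1\le B,\qquad 4\kappa\widehat Q-\widehat Q_K\succeq_\nu0, \tag{4.1}
$$
where $\kappa$ is the constant in the assumptions of Section 5. Domination prevents $K$ from being large in directions outside $\mathcal H$.

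### 4.2 Initialization

A second constraint forces $K$ to be large on all of $\mathcal H$. For a $q\times q$ matrix polynomial $T$ of degree at most $m-1$, define a quadratic form in $M\in\mathbb R^{q\times p}$ by
$$
G_T(M)=2\,\mathbb E(z^\top Mx)-\eta^{-1}Q(z),\qquad z=T(x)Mx.
$$
If $\theta$ lists $1$ followed by the coefficients of $T$, then $G_T$ is linear in $\Omega=\theta\theta^\top$. Let $G_\Omega$ be its linear extension. We solve the semidefinite feasibility problem
$$
\begin{gathered}
K\text{ dominated},\quad K\preceq I,\quad \Omega\succeq0,\quad\Omega_{00}=1,\quad|\Omega|_1\le B,\\
K+\tfrac\kappa2\widehat G_\Omega-(1-\sqrt\eta)I\succeq_\nu0 .
\end{gathered}\tag{4.2}
$$
Relaxing a projection to $0\preceq K\preceq I$ with an entrywise penalty or bound is familiar from sparse principal components (Vu et al., 2013).

Let $\mathcal H^0$ be the span of the eigenvectors of $K$ with eigenvalues at least $1/2$, and set $\widehat R_2=\dim\mathcal H^0$. The convex set to be used in (3.2) is
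$$
\mathcal K=\{U\in\mathcal A:\ |U|_1\le B,\ UU^\top\preceq K'\text{ for some dominated }K'\}. \tag{4.3}
$$

### 4.3 Summary

**Algorithm 1.** Split the sample into four equal parts, one for each step.

1. Solve (4.2), and form $\mathcal H^0$, $\mathcal A$, and $\mathcal K$.
2. Run $O(\log N)$ iterations of (3.2) on $\mathcal K$, with equal batches and entrywise medians of means. Here $N$ is the bound in Assumption 4 below. Select the set $\widehat{\mathcal J}$ of rows of $U_{(1)}$ with norm above $1/(2N)$.
3. Run $O(\log n)$ such iterations on the members of $\mathcal K$ supported on $\widehat{\mathcal J}$, and call the result $\bar U$. Let $\widehat P_A$ and $\widehat P_C$ project onto the left singular vectors of $\bar U_{(1)}$ and $\bar U_{(3)}$ with singular values above $1/(2N)$. Their ranks are $\widehat R_1$ and $\widehat R_3$.
4. Put $\widetilde H_k=\widehat P_C\bar U_k\widehat P_A$. Let $\mathcal T$ be the space of tensors $(D_k+X\widetilde H_k+\widetilde H_kY)_k$, where $D_k=\widehat P_CD_k\widehat P_A$, $X=\widehat P_C^\perp X\widehat P_C$, and $Y=\widehat P_AY\widehat P_A^\perp$ is supported on $\widehat{\mathcal J}$. Run (3.2) on $\mathcal A\cap\mathcal T\cap\{\|U-\bar U\|_F\le\eta/2\}$, with sample means and geometrically increasing batches. Return the span $\widehat{\mathcal H}$ of the last iterate.

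If a step is infeasible or $\widehat R_2\ge q$, return $\{0\}$.

### 4.4 Tuning Parameters

The inputs are $\sigma$, $\kappa$, and $N$. The constants $a,\alpha,\eta,m$ depend only on $\kappa$. The bound $B$ is a power of $N$, and $\nu=\eta^4/(12B^4)$. These choices and the batch sizes are made in Sections S.3–S.5. No ranks or spline bases are supplied.

## 5. Theory

We begin with the condition on the coefficient space. Throughout, $\kappa\ge2$.

**Condition $\mathcal R(\kappa)$.**

(a) $\mathbb E\exp(\|h\|^2/\kappa)\le\kappa$.

(b) $\mathbb P\{\sigma_{\min}(h)\le b\}\le\kappa b$ for all $b\ge n^{-1/6}$.

(c) $\mathbb E\|P_h^\perp Mx\|^2\ge\kappa^{-1}\operatorname{dist}(M,\mathcal H)^2$ for all $M\in\mathbb R^{q\times p}$, with distance in the Frobenius norm.

Part (c) plays the role of a restricted eigenvalue condition. It is a mean-square form of reflexivity of a space of operators (Larson, 1988), in the spirit of the distance formula of Arveson (1975). Theorem 4 verifies the whole condition for random cores.

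**Assumption 1.** The noise $\epsilon\sim\mathcal N(0,\sigma^2I_q)$ is independent of $(x,t)$.

**Assumption 2.** Almost surely, $\kappa^{-1}I\preceq\Gamma(x)\preceq\kappa I$.

**Assumption 3.** We have $x=L\xi$, where the unknown $p\times p$ matrix $L$ has singular values in $[\kappa^{-1},\kappa]$. The coordinates of $\xi$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $\kappa$, except that $\xi_1\equiv1$ is allowed.

**Assumption 4.** We have $N\ge\max(2,s,q,\sigma,1/\sigma)$ and $\mathbb E(\|w\|^4\mid x)\le N^4$. The nonzero singular values of $H_{(1)}$ and $H_{(3)}$, and the nonzero row norms of $H_{(1)}$, are at least $1/N$.

Assumption 2 is the overlap condition, and it also fixes the scale of $y$. It holds if the $\beta_k$ are orthonormal under some reference law and $t$ given $x$ has a density in $[\kappa^{-1},\kappa]$ with respect to that law. Assumption 4 only asks that certain quantities be polynomially bounded.

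**Theorem 1.** *Let $R_1\ge2$ and $R_3>R_2$. For all cores outside a proper algebraic subset, and all loadings, the following holds. Suppose that Assumption 1 holds, that $\Gamma(x)$ is almost surely finite and positive definite, and that no nonzero homogeneous polynomial in $x$ vanishes with positive probability. Consider a second model (2.1) with these properties, with an arbitrary core and fewer than $q$ principal functions. If it gives the same law of $(x,y)$, then it has the same $\sigma$, the same $\mathcal H$, and the same law of $(x,F(t))$.*

*If both models have $t$ uniform on $[0,1]$ and $F$ continuous and injective, their coefficient functions agree up to $t\mapsto1-t$.*

The next theorem is the main result. The loss is $\ell(\widehat{\mathcal H},\mathcal H)=\|P_{\widehat{\mathcal H}}-P_{\mathcal H}\|_F^2$.

**Theorem 2.** *Suppose that $R_3>R_2$, and that Assumptions 1–4 and Condition $\mathcal R(\kappa)$ hold. There is $C_0$, depending only on $\kappa$, such that the following holds when $n\ge N^{C_0}\log p$. Algorithm 1 uses at most $(np)^{C_0}$ arithmetic operations. With probability at least $1-n^{-2}$, it recovers the relevant predictors and $(R_1,R_2,R_3)$ exactly. Moreover,*
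$$
\mathbb E\,\ell(\widehat{\mathcal H},\mathcal H)\le C_0\,\sigma^2(1+\sigma^2)\,\frac{\mathrm{df}}n. \tag{5.1}
$$

All three ranks may diverge, and $p$ may be much larger than $n$. The rate cannot be improved around any model to which the theorem applies.

**Theorem 3.** *Fix a model as in Theorem 2. There are $\kappa',c,C_0>0$, depending only on $\kappa$, with the following property. Let $\mathcal P$ consist of the spaces with the same ranks and relevant predictors that satisfy Condition $\mathcal R(\kappa')$ and Assumption 4 with $2N$. If $n\ge N^{C_0}$ and $w\sim\mathcal N(0,I)$ is independent of $x$, then*
$$
\inf_{\widehat{\mathcal H}}\sup_{\mathcal H'\in\mathcal P}\mathbb E\,\ell(\widehat{\mathcal H},\mathcal H')\ge c\,\sigma^2(1+\sigma^2)\,\frac{\mathrm{df}}n .
$$
*For any exposure satisfying Assumption 2, the lower bound $c\sigma^2\mathrm{df}/n$ holds even if the $t_i$ are observed and $\beta$ is known.*

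Hiding the exposure therefore costs at most a factor of order $1+\sigma^2$ in this loss. We next locate the transition. We assume that each rank is at most the product of the other two, as is true of every Tucker rank.

**Theorem 4.** *Fix the loadings, and let $\mathcal H$ be generated by a core with independent standard Gaussian entries. Let $x=L\xi$ with $\xi\sim\mathcal N(0,I)$, where $L$ has singular values in $[\kappa_0^{-1},\kappa_0]$. Let $\gamma,\delta_0\in(0,1)$.*

*(i) There is $\kappa=\kappa(\gamma,\delta_0,\kappa_0)$ such that, whenever $R_3\ge(1+\gamma)R_2$, the following holds with probability at least $1-\delta_0$. Condition $\mathcal R(\kappa)$ is satisfied for every $n$, and the nonzero singular values of $H_{(1)}$ and $H_{(3)}$ are at least $1/(\kappa R_1R_3)$.*

*(ii) There are $\kappa,c>0$, depending only on $\gamma$, such that the following holds under Assumption 1. If $R_3\le(1-\gamma)R_2$, $R_1R_3\ge2R_2$, and $n\le ce^{cR_2}$, then every estimator satisfies*
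$$
\mathbb E_{\mathcal H}\sup\mathbb E\,\ell(\widehat{\mathcal H},\mathcal H)\ge R_2/8 .
$$
*The supremum is over conditionally Gaussian $w$ satisfying Assumption 2.*

The trivial estimator $\{0\}$ has loss $R_2$, so in (ii) no estimator improves on it by more than a constant factor. In (i), $\kappa$ does not depend on any dimension, so neither does the exponent in Theorem 2.

A simpler procedure is available when $\|H_{(3)}\|$ is below a small constant $\mu$ and $R_2$ is known. From half of the sample, let $\mathcal H^0$ be the leading $R_2$-dimensional eigenspace of the second moment of the matrices $y_ix_i^\top$. On the other half, run (3.2) with sample means on
$$
\{U\in\mathcal A:\ \|(U-H^0)_{(2)}\|\le\sqrt\mu,\ \|U_{(3)}\|\le\sqrt\mu\}. \tag{5.2}
$$

**Theorem 5.** *Suppose that Assumptions 1–3 hold with $L=I$, that Condition $\mathcal R(\kappa)$ holds, and that $\max(\|w\|^2,q\sigma^2)\le\kappa R_2$ almost surely. There are $\mu,c,C>0$, depending only on $\kappa$, with the following property. If $\|H_{(3)}\|\le\mu$ and $n\ge CpR_2\log^3(npq)$, then with probability at least $0.9$ this procedure satisfies*
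$$
\ell(\widehat{\mathcal H},\mathcal H)\le C\sigma^2\frac{pqR_2}n+CR_2\exp\Big(-\frac{cn}{pR_2}\Big).
$$

For random cores, $\|H_{(3)}\|$ is of order $(R_2/R_3)^{1/2}$, so the hypothesis holds once $R_3/R_2$ exceeds a constant. The first term matches Theorem 3 when only the second mode is reduced, as in He et al. (2018). The sample size is, up to logarithms, the number $pR_2$ of regressors that each response would have if $w$ were observed.

Finally, the responses of a new subject reveal that subject's coefficients.

**Corollary 1.** *In Theorem 2, let $U$ be the last iterate. For a new observation $(x,y)$ with unobserved exposure $t$, put $\widehat F^\top=U\{U(x)^+y\}$. As $n\to\infty$ with $\kappa$ fixed, $\|\widehat F-F(t)\|_F^2=O_p(\sigma^2R_2)$.*

Here $\mathbb E\|F(t)\|_F^2\asymp R_2$. At a fixed signal-to-noise ratio per response we have $\sigma^2\asymp R_2/q$, so the relative squared error is of order $R_2/q$.

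## 6. Discussion

The three ranks of the Tucker MVCM were introduced to save parameters. Two of them also determine whether the exposure has to be measured. If the response rank exceeds the functional rank, the structure of a generic model can be learned without it.

The results have limits. The exponent $C_0$ produced by the proof is large, and Algorithm 1 is not offered as a practical method; the procedure of Theorem 5 is the one to try on data. We report no numerical experiments. The noise is isotropic, and Algorithm 1 uses its variance. For the coefficient curves themselves we prove identification and Corollary 1, but no rate that vanishes with $n$. Theorem 4(ii) uses multivariate exposures, so a scalar exposure with smooth coefficients might be learnable below the threshold. The boundary case $R_3=R_2$ is also left open.

# Supplementary Material

## S.1 Preliminaries

Unless stated otherwise, $c,C>0$ depend only on $\kappa$ and may change from line to line. In Section S.4 they do not depend on $\eta$ or $m$. Exponents written $O(1)$ may depend on these two, which are eventually fixed in terms of $\kappa$.

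Under Assumption 3, linear forms in $x$ are sub-Gaussian. By the triangle inequality for sub-exponential norms, $\|V(x)\|_F$ has sub-Gaussian norm at most $C\|V\|_F$ for every tensor $V$. We use this, Condition (a), and Hölder's inequality without comment.

A median of means based on $n'$ observations of variance $v$ has error at most $C\{v\log(1/\delta')/n'\}^{1/2}$ with probability $1-\delta'$, provided that $n'\ge C\log(1/\delta')$ (Lugosi and Mendelson, 2019, Theorem 2).

We also need the fourth-moment noncommutative Khintchine inequality.

**Lemma S.1.** $\mathbb E\|V(x)\|_4^4\le C(\|V_{(2)}\|_4^4+\|V_{(3)}\|_4^4)\le C(\|V_{(2)}\|^2+\|V_{(3)}\|^2)\|V\|_F^2$.

*Proof.* Write $V(x)=\sum_j\xi_jD_j$. Then
$$
\sum_j D_j^\top D_j\preceq\kappa^2V_{(2)}V_{(2)}^\top,\qquad \sum_j D_jD_j^\top\preceq\kappa^2V_{(3)}V_{(3)}^\top .
$$
For centered $\xi$, expand $\mathbb E\operatorname{tr}[\{V(x)^\top V(x)\}^2]$. Two pairings give the squared Frobenius norms of these two sums. The crossing pairing is at most $\sum_{i,j}\|D_i^\top D_j\|_F^2=\|\sum_j D_jD_j^\top\|_F^2$. The diagonal terms are at most $C\|\sum_j D_j^\top D_j\|_F^2$. An intercept is handled by the triangle inequality. ∎

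## S.2 Proof of Theorem 1

Call $(x,x')$ *regular* if $H(\zeta_1x+\zeta_2x')$ is injective for all nonzero $\zeta\in\mathbb C^2$. By projective elimination, failure of regularity is an algebraic condition on the core and the pair. Exclude the cores for which the first two columns of $\boldsymbol A$ do not form a regular pair. The excluded set is proper: Kronecker's pencil $v\mapsto\zeta_1(v,0)+\zeta_2(0,v)$ from $\mathbb C^{R_2}$ to $\mathbb C^{R_2+1}$ is always injective. For every other core, regular pairs form a nonempty Zariski-open set, and $h$ is almost surely injective.

Mark the second model with primes. In both models the right side of (2.2) is singular. Hence $\sigma^2=\sigma'^2$ is the least eigenvalue of $\mathbb E(yy^\top\mid x)$, and $h$ and $h'$ have the same column space almost surely. In particular $R_2'\ge R_2$.

Let $M\in\mathcal H'$. The minors of order $R_2+1$ of $[H(x),Mx]$ are homogeneous and vanish almost surely, so they vanish on $\mathbb C^p$. On the complex span of a regular pair, $Mz=H(z)f(z)$ therefore has a unique solution $f(z)$ for $z\neq0$. By Cramer's rule $f$ is holomorphic, and it is homogeneous of degree zero. A holomorphic function on $\mathbb{CP}^1$ is constant, so $f(x)=f(x')$.

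Fixing $x$ and varying $x'$ over a dense set gives $M=\sum_kf_k(x)H_k$. Thus $\mathcal H'\subset\mathcal H$, and equality follows from the dimensions.

Given $x$, the vector $h^+y=w+h^+\epsilon$ is $w$ plus an independent Gaussian vector of known covariance. Dividing characteristic functions identifies the law of $(x,w)$, and hence that of $(x,F(t))$.

In the last assertion the two curves have the same image. Then $F^{-1}\circ F'$ is a homeomorphism of $[0,1]$ that preserves Lebesgue measure, so it is $t$ or $1-t$. ∎

## S.3 Contraction

In this section assume that
$$
\|P_{\mathcal H^0}-P_{\mathcal H}\|\le1/2. \tag{S.1}
$$
Then $\mathcal A$ contains exactly one basis $H^*=HO$ of $\mathcal H$, and the singular values of $O=\{(H^0)^\top H\}^{-1}$ lie in $[1,2]$. For $U\in\mathcal A$ write
$$
\Delta=H^*-U,\qquad d=\Delta(x),\qquad r=\|\Delta\|_F .
$$
Since $\Delta v\perp\mathcal H^0$ and $\|O^{-1}\|\le1$,
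$$
\operatorname{dist}(\Delta v,\mathcal H)^2\ge\tfrac34\|\Delta v\|_F^2,\qquad \ell(\operatorname{span}U,\mathcal H)\le2r^2. \tag{S.2}
$$
In calculations involving $g$, we let $h,w,\Gamma$ refer to the basis $H^*$, so that $h=u+d$. This leaves $P_h$ unchanged and alters the other constants by bounded factors.

Call $U$ *flat* if $\mathbb E\|d\|_4^4\le\delta^2r^2$. A flat point may be far from $H^*$ in the Frobenius norm, and this is what will allow the degree $m$ to be independent of the ranks.

**Lemma S.2.** *There are $\delta,a,\alpha,\rho\in(0,1)$, depending only on $\kappa$, such that for $n\ge C$ every flat $U$ satisfies $\|U+\alpha\mathbb Eg(U)-H^*\|_F\le\rho r$.*

*Proof.* For any tensor $V$,
$$
\langle g(U),V\rangle=(dw+\epsilon)^\top P_u^\perp V(x)\psi(u)(hw+\epsilon). \tag{S.3}
$$
Because $\psi(u)P_u^\perp=0$, the term quadratic in $\epsilon$ has mean zero. Hence
$$
\langle\mathbb Eg(U),V\rangle=\mathbb E\operatorname{tr}\{d^\top P_u^\perp V(x)\psi(u)h\Gamma\}. \tag{S.4}
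$$
As $\|\psi(u)\|\le1/a$, this gives $\|\mathbb Eg(U)\|_F\le Cr/a$.

We first bound $\mathbb E\|P_u^\perp d\|_F^2$ from below. Let $\mathcal E=\{\sigma_{\min}(h)\ge b,\ \|h\|\le1/b\}$. By Condition $\mathcal R(\kappa)$ and (S.2), a small constant $b<1$ gives
$$
\mathbb E\big(\|P_h^\perp d\|_F^21_{\mathcal E}\big)\ge\{3/(4\kappa)-C\,\mathbb P(\mathcal E^c)^{1/2}\}r^2\ge r^2/(2\kappa).
$$
On $\mathcal E$ we have $\operatorname{rank}u\le\operatorname{rank}h$, so
$$
\theta:=\|P_h^\perp P_u\|_F\le\|P_u^\perp P_h\|_F\le\|P_u^\perp d\|_F/b .
$$
Also $P_h^\perp d=-P_h^\perp P_u(h-d)$ and $\|P_h^\perp P_u\|_4^2\le\theta$. Therefore, on $\mathcal E$,
$$
\|P_h^\perp d\|_F^2\le2\theta^2/b^2+2\theta\|d\|_4^2\le3b^{-4}\|P_u^\perp d\|_F^2+\|d\|_4^4 .
$$
If $\delta^2\le1/(4\kappa)$, it follows that $\mathbb E\|P_u^\perp d\|_F^2\ge cr^2$.

Next decompose
$$
\psi(u)h=I-a^2(h^\top h+a^2I)^{-1}+\{\psi(u)-\psi(h)\}h .
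$$
The matrix $\psi(u)$ is a block of $\operatorname{Re}(\tilde u+iaI)^{-1}$, where $\tilde u$ is the symmetric dilation of $u$. The resolvent identity thus gives $\|\psi(u)-\psi(h)\|_F\le a^{-2}\|d\|_F$. Condition (b) at level $\sqrt a$ gives $\mathbb E\|a^2(h^\top h+a^2I)^{-1}\|^2\le C\sqrt a$. Taking $V=\Delta$ in (S.4), and using $\|d^\top P_u^\perp d\|_F\le\|d\|_4^2$, we obtain
$$
\begin{aligned}
\langle\mathbb Eg(U),\Delta\rangle&\ge cr^2-Ca^{1/4}r^2-Ca^{-2}\,\mathbb E\big(\|d\|_4^2\|d\|_F\|h\|\big)\\
&\ge(c-Ca^{1/4}-Ca^{-2}\delta)r^2 .
\end{aligned}
$$
Choose $a$, and then $\delta$, so that this is at least $cr^2/2$. Expanding $\|\Delta-\alpha\mathbb Eg(U)\|_F^2$ with $\alpha$ small finishes the proof. ∎

Let $\mathcal C\subset\mathcal A$ be a closed convex set of flat points, and put $E=\widehat g(U)-\mathbb Eg(U)$. One iteration of (3.2) gives
$$
r_{\rm new}\le\rho r+\operatorname{dist}(H^*,\mathcal C)+\|Z\|_F, \tag{S.5}
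$$
where $Z$ is the difference between the projected updates with and without $E$. Convex projections are firmly nonexpansive, so $\|Z\|_F^2\le\alpha\langle E,Z\rangle$. Consequently,
$$
\|Z\|_F^2\le2B|E|_\infty\ \text{ if }\mathcal C\subset\mathcal K,\qquad \|Z\|_F\le\|P_{\mathcal V}E\|_F\ \text{ if }\mathcal C\text{ lies in a subspace }\mathcal V. \tag{S.6}
$$

**Lemma S.3.** *Let $\mathcal C\subset\mathcal V$, and suppose that $\mathbb E\|P_{\mathcal V}g(U)\|_F^2\le v+Dr^2$ on $\mathcal C$. Put $\rho_1=(1+\rho)/2$. Run $J$ iterations using sample means, with batch sizes $n_j\ge\max(CD,\,cn\rho_1^{J-j})$. Then*
$$
(\mathbb Er_J^2)^{1/2}\le\rho_1^Jr_0+C\operatorname{dist}(H^*,\mathcal C)+C(v/n)^{1/2}.
$$

*Proof.* Let $e_j=(\mathbb Er_j^2)^{1/2}$. By (S.5) and (S.6),
$$
e_j\le\{\rho+(D/n_j)^{1/2}\}e_{j-1}+\operatorname{dist}(H^*,\mathcal C)+(v/n_j)^{1/2}.
$$
The factor in braces is at most $\rho_1$. Iterate, and use $\sum_j\rho_1^{(J-j)/2}\le C$. ∎

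## S.4 The Semidefinite Program

Here $h=H(x)$ refers to the orthonormal basis. By (2.2) and Assumption 2,
$$
\kappa^{-1}\mathbb E\|h^\top z\|^2\le Q(z)\le\kappa\,\mathbb E\|h^\top z\|^2,\qquad Q_{P_{\mathcal H}}(z)=\mathbb E\|h^\top z\|^2. \tag{S.7}
$$

**Lemma S.4.** *For $\eta\in(0,1)$ there are $m=m(\kappa,\eta)$ and a symmetric matrix polynomial $T_*$ of degree less than $m$ such that*
$$
T_*(x)\succeq P_h^\perp,\qquad \mathbb E\|h^\top T_*Mx\|^2\le C\eta^2\|M\|_F^2\ \text{ for all }M,\qquad |T_*|_1\le N^{O(1)}.
$$

*Proof.* Let $\phi(\lambda)=\{\sin(\lambda/\eta)/(\lambda/\eta)\}^2$. Then $\phi(0)=1$, $|\phi|\le1$, and $|\lambda\phi(\lambda)|\le\eta$. Since $\phi$ is the characteristic function of a law on $[-2/\eta,2/\eta]$, its even Taylor polynomial $\pi$ of degree $j$ satisfies
$$
|\pi(\lambda)-\phi(\lambda)|\le2^{-j}e^{4|\lambda|/\eta}\le\eta e^{\lambda^2/(50\kappa)}
$$
for a suitable $j=j(\kappa,\eta)$ and all real $\lambda$. Hence $|\lambda|\pi(\lambda)^2\le C\eta e^{\lambda^2/(8\kappa)}$.

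Take $T_*=\pi^2\{(hh^\top)^{1/2}\}$, which is a polynomial in $hh^\top$, and $m=2j+1$. The first claim follows from $\pi(0)=1$, and the second from Condition (a). The third follows from $|H|_1\le N^2$ and the submultiplicativity of $|\cdot|_1$. ∎

Choose $B=N^{O(1)}$ to be at least $2\max\{4N^3,(1+|T_*|_1)^2\}$. There are at most $2q^2(p+1)^{2m+2}$ moments to estimate, each with variance $N^{O(1)}$. For $C_0$ large, the following event therefore has probability at least $1-n^{-3}$: for all $K,\Omega$ with $|K|_1,|\Omega|_1\le B$, the matrices of $4\kappa\widehat Q-\widehat Q_K$ and $\kappa\widehat G_\Omega/2$ are entrywise within $\nu$ of their population versions.

We work on this event. Every dominated $K$ then satisfies
$$
Q_K(z)\le4\kappa^2\,\mathbb E\|h^\top z\|^2+3\nu|z|_1^2. \tag{S.8}
$$

**Lemma S.5.** *If $K$ is dominated, $M\otimes M\preceq K$, and $|M|_1\le2B$, then $\operatorname{dist}(M,\mathcal H)^2\le C\eta$. For small $\eta$, problem (4.2) is feasible, every solution satisfies (S.1), and $H^*\in\mathcal K$.*

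*Proof.* Take $z=T_*Mx$. Then $3\nu|z|_1^2\le\eta^4$ and $\|M\|_F^2\le5$. By Condition (c), Lemma S.4, and (S.8),
$$
\kappa^{-1}\operatorname{dist}(M,\mathcal H)^2\le\mathbb E(z^\top Mx)\le Q_K(z)^{1/2}\le C\eta .
$$

For feasibility, take $K=P_{\mathcal H}$ and the $\Omega$ generated by $T_*$. By (S.7), $K$ is dominated. Moreover,
$$
G_{T_*}(M)\ge2\kappa^{-1}\operatorname{dist}(M,\mathcal H)^2-C\eta\|M\|_F^2,
$$
so $K+\kappa G_\Omega/2\succeq(1-C\eta)I$. This gives the last constraint.

Now take any solution, and let $M=Hv$ with $\|v\|=1$. For every $T$,
$$
G_T(M)\le2\,\mathbb E(v^\top h^\top z)-(\kappa\eta)^{-1}\mathbb E\|h^\top z\|^2\le\kappa\eta .
$$
A feasible $\Omega$ is the second moment matrix of $(1,T)$ for some Gaussian $T$, so $G_\Omega(M)\le\kappa\eta$ as well. Since $|M|_1\le N$, the last constraint yields $\langle M,KM\rangle\ge1-2\sqrt\eta$. As $K\preceq I$, this implies $\operatorname{dist}(M,\mathcal H^0)^2\le4\sqrt\eta$.

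Conversely, let $M\in\mathcal H^0$ have unit norm. Then $M\otimes M/2\preceq K$. Also $M=KM'$ with $\|M'\|_F\le2$, so $|M|_1\le2B$. The first assertion gives $\operatorname{dist}(M,\mathcal H)^2\le C\eta$. The two bounds prove (S.1).

Finally, $H^*(H^*)^\top\preceq4P_{\mathcal H}$, which is dominated by (S.7), and $|H^*|_1\le2N^2$. ∎

**Lemma S.6.** *For a sufficiently small $\eta=\eta(\kappa)$, every $U\in\mathcal K$ is flat. So is every $U\in\mathcal A$ with $r\le\eta$.*

*Proof.* If $r\le\eta$, then $\mathbb E\|d\|_4^4\le C\eta^2r^2$. Let $U\in\mathcal K$ with $r>\eta$. We claim that, with $\eta_1=C\sqrt\eta$,
$$
\|\Delta_{(2)}\|\le\eta_1,\qquad\|\Delta_{(3)}\|+\|H_{(3)}\|\le C,\qquad\mathbb E\|P_h^\perp d\|_4^4\le\eta_1^2r^2. \tag{S.9}
$$

For the first bound, apply Lemma S.5 to $Uv$ with $\|v\|=1$, and use (S.2).

Since $UU^\top$ lies below a dominated operator, $\mathbb E\|u^\top z\|^2$ is bounded by the right side of (S.8). Taking $z$ to be a constant unit vector, and using $\mathbb Exx^\top\succeq\kappa^{-2}I$ and Condition (a), gives the second bound.

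For the third, take $z_k=T_*\Delta_kx$, so that $3\nu\sum_k|z_k|_1^2\le\eta^4$. Since $d=hO-u$ and $T_*\succeq P_h^\perp$,
$$
\mathbb E\|P_h^\perp d\|_4^4\le\mathbb E\|d^\top T_*d\|_F^2=\sum_k\mathbb E\|d^\top z_k\|^2\le C\eta^2r^2+2\eta^4\le C\eta^2r^2 .
$$

It remains to remove the projection in (S.9). Fix a small $\omega>0$, and let $J=\lceil\omega^{-2}\rceil$. Take $\eta$ so small that $\eta_1\le\omega^{2J+2}$. Consider the intervals $(\omega^{2j+2},\omega^{2j}]$, $1\le j\le J$. In one of them, say $(\omega^2\theta,\theta]$, the squared singular values of $\Delta_{(3)}$ sum to at most $\omega^2r^2$.

Split $\Delta=\Delta^++\Delta^0+\Delta^-$ by the left singular spaces of $\Delta_{(3)}$, according as the singular values lie above, in, or below this interval. Split $d$ accordingly. Each part has mode-2 operator norm at most $\eta_1\le\omega^2\theta$. By Lemma S.1 and (S.9),
$$
\mathbb E\|d^-\|_4^4+\mathbb E\|P_h^\perp d\|_4^4\le C\omega^4\theta^2r^2 .
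$$
The rank of $d^+$ is at most $r^2/\theta^2$, so $\|d^+\|_{4/3}\le(r/\theta)^{1/2}\|d^+\|_F$. Hölder's inequality for Schatten norms gives
$$
\begin{aligned}
\mathbb E\|P_h^\perp d^+\|_F^2&=\mathbb E\langle P_h^\perp d^+,\,P_h^\perp d-d^--d^0\rangle\\
&\le C(r/\theta)^{1/2}\,r\,\omega(\theta r)^{1/2}+C\omega r^2\le C\omega r^2 .
\end{aligned}
$$
By Condition (c), $\|P_{\mathcal H}^\perp\Delta^+\|_F^2\le C\omega r^2$.

The other component is $P_{\mathcal H}\Delta^+=HW$, where $W=H^\top\Delta^+$ has $\|W\|\le\eta_1$. Thus
$$
\|P_{\mathcal H}\Delta^+\|_F^2=\langle HW,\Delta^+\rangle\le\|W\|\,\|H_{(3)}\|\,\|\Delta^+_{(3)}\|_1\le C\eta_1r^2/\theta\le C\omega^2r^2 .
$$
Hence $\|\Delta^+\|_F^2\le C\omega r^2$, and so
$$
\|\Delta_{(3)}\|_4^4\le C\|\Delta^+\|_F^2+\theta^2r^2\le C\omega r^2.
$$
Lemma S.1 now gives $\mathbb E\|d\|_4^4\le C\omega r^2$. Choose $\omega$ with $C\omega\le\delta^2$. ∎

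## S.5 Proofs of Theorem 2 and Corollary 1

Expand (S.3) into four terms, with $\|V\|_F=1$. The two terms linear in $\epsilon$ have second moments at most $C\sigma^2$; here we use $P_u^\perp d=P_u^\perp h$. The term quadratic in $\epsilon$ is a traceless Gaussian form, with second moment at most $C\sigma^4$. The remaining term has second moment at most $CN^4r^2$. Therefore
$$
\mathbb E\langle g(U),V\rangle^2\le C(\sigma^2+\sigma^4+N^4r^2). \tag{S.10}
$$

*Step 1.* By Section S.4, $\widehat R_2=R_2$, $H^*\in\mathcal K$, and all points of $\mathcal K$ are flat.

*Step 2.* On $\mathcal K$ we have $r\le2B$. By (S.10) and a union bound, with probability at least $1-n^{-3}$ every iteration has $|E|_\infty\le N^{O(1)}\{\log(np)/n\}^{1/2}$. By (S.5) and the first part of (S.6), $C\log N$ iterations give $r\le1/(4N)$ when $C_0$ is large. The singular values of $O$ are at least one, so $H^*$ inherits the lower bounds in Assumption 4. Hence $\widehat{\mathcal J}$ is the relevant set.

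*Step 3.* At most $N^3$ coordinates remain. By the second part of (S.6), with probability at least $1-n^{-3}$,
$$
\|\bar U-H^*\|_F\le e_n:=N^{O(1)}n^{-1/2}\log n .
$$
Weyl's inequality gives $\widehat R_1=R_1$ and $\widehat R_3=R_3$. Wedin's theorem shows that $\widehat P_A$ and $\widehat P_C$ are within $CNe_n$ of $P_{\boldsymbol A}$ and $P_{\boldsymbol C}$.

*Step 4.* Write the true loading spaces as graphs over the estimated ones. Then
$$
H_k^*=(I+X)D_k(I+Y),\qquad D_k=\widehat P_CH_k^*\widehat P_A,
$$
with $X,Y$ as in Algorithm 1 and $\|X\|,\|Y\|\le CNe_n$. As $\|D-\widetilde H\|_F\le e_n$, the tensor $V=D+X\widetilde H+\widetilde HY\in\mathcal T$ is within $N^{O(1)}e_n^2$ of $H^*$. Adding
$$
\widetilde H\{(H^0)^\top\widetilde H\}^{-1}\{I-(H^0)^\top V\}\in\mathcal T
$$
moves $V$ into $\mathcal A$, at a cost of at most $C\|V-H^*\|_F$. Thus the set $\mathcal C$ of Step 4 satisfies $\operatorname{dist}(H^*,\mathcal C)\le N^{O(1)}e_n^2$. Its points have $r\le\eta$, so they are flat.

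Since $R_2<R_3\le R_1R_2$, we have $R_1\ge2$, and therefore $\dim\mathcal T\le\mathrm{df}+R_2^2\le2\,\mathrm{df}$. By (S.10), Lemma S.3 applies with $v=C(\sigma^2+\sigma^4)\mathrm{df}$ and $D=N^{O(1)}$. Choose $J$ with $\rho_1^J\asymp n^{-3/4}$, and put $n_j=\lfloor(1-\rho_1)\rho_1^{J-j}n/4\rfloor\ge cn^{1/4}$. Conditionally on the first three steps,
$$
(\mathbb Er_J^2)^{1/2}\le Cn^{-3/4}+N^{O(1)}\frac{\log^2n}n+C\Big\{\frac{(\sigma^2+\sigma^4)\mathrm{df}}n\Big\}^{1/2}.
$$
Since $\sigma\ge1/N$, the last term dominates for large $C_0$. The exceptional events have total probability at most $n^{-2}$, and the loss never exceeds $2q$. Now (S.2) gives (5.1).

*Running time.* Every convex program has size $(np)^{O(1)}$ and bounded variables. On the good event, each contains a ball of inverse-polynomial radius within its affine constraints. Indeed, for small $\iota$ one may use $(1-2\iota)P_{\mathcal H}+\iota I$ in (4.2) and $4P_{\mathcal H}+\iota I$ in (4.3), and perturb $\Omega$ and the slack matrices similarly. The choice of $B$ and the tolerance $2\nu$ leave room for this.

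The ellipsoid method therefore finds feasible points, and projections accurate to $n^{-2}$, in polynomial time. It is stopped at this time limit off the good event. The inaccuracy adds $O(n^{-2})$ to (S.5), which changes none of the bounds. ∎

For Corollary 1, note that $r^2=O_p\{\min(\sigma^2,n^{-1/2})\}$. By Condition (b), $u$ is injective with probability tending to one, and $\|u^+\|=O_p(1)$. With $w$ expressed in the basis $H^*$,
$$
\widehat F^\top-F(t)^\top=U\{u^+(dw+P_u\epsilon)\}-\Delta w .
$$
Here $\|U_{(2)}\|\le3$, $\|dw\|+\|\Delta w\|_F=O_p(r)$, and $\mathbb E\|P_u\epsilon\|^2\le\sigma^2R_2$. ∎

## S.6 Proof of Theorem 3

Consider the tensors $V=(D_k+XH_k+H_kY)_k$ for which:

- $D_k=P_{\boldsymbol C}D_kP_{\boldsymbol A}$ is orthogonal to $\mathcal H$;
- $X=P_{\boldsymbol C}^\perp XP_{\boldsymbol C}$;
- $Y=P_{\boldsymbol A}YP_{\boldsymbol A}^\perp$ is supported on the relevant predictors.

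The three parts are orthogonal to one another and to $\mathcal H$. These tensors form a space of dimension $\mathrm{df}$, and $\|X\|,\|Y\|\le N\|V\|_F$.

Let $r^2=c\,v\,\mathrm{df}/n$, where $v=\sigma^2(1+\sigma^2)$ for the first assertion and $v=\sigma^2$ for the second. For $\|V\|_F\le r$, form $U_k=(I+X)(H_k+D_k)(I+Y)$ and $H^V=U(U^\top U)^{-1/2}$. With remainders in the Frobenius norm,
$$
H^V=H+V+O(N^{O(1)}r^2),\qquad P_{\mathcal H^V}=P_{\mathcal H}+VH^\top+HV^\top+O(N^{O(1)}r^2).
$$
Choose at least $4^{\mathrm{df}}$ such $V$ at mutual distances at least $r/4$. For $C_0$ large, the corresponding spaces have mutual loss at least $cr^2$.

We check that they belong to $\mathcal P$. We have $r\le n^{-1/4}$, and the ranks, support, and Assumption 4 with $2N$ follow by perturbation. Put $d=H^V(x)-h$. Part (a) holds because $\|d\|_F$ has sub-Gaussian norm at most $Cr$. Part (b) holds because $\mathbb P(\|d\|\ge b)\le Cr^2/b^2\le Cb$ for $b\ge n^{-1/6}$.

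For (c), the bound $\|P_{h+d}-P_h\|\le C\|d\|/\sigma_{\min}(h)$ gives $\mathbb E\|P_{h+d}-P_h\|^4\le Cn^{-1/6}$. A unit $M\perp\mathcal H^V$ has distance at least $1/2$ from $\mathcal H$. Hence $\mathbb E\|P_{h+d}^\perp Mx\|^2\ge1/(8\kappa)-Cn^{-1/12}$, which suffices.

If $t$ is observed, the Kullback–Leibler divergence per observation between two of these models is
$$
\mathbb E\|(h'-h'')w\|^2/(2\sigma^2)\le Cr^2/\sigma^2 .
$$
Hiding $t$ cannot increase it. If $w$ is standard Gaussian and hidden, then $y$ given $x$ is centered Gaussian with covariance at least $\sigma^2I$. The divergence is then also at most
$$
\mathbb E\|h'h'^\top-h''h''^\top\|_F^2/(2\sigma^4)\le Cr^2/\sigma^4 .
$$
In both cases the total divergence is at most $Cnr^2/v$, a small multiple of $\mathrm{df}$. Fano's inequality completes the proof. ∎

## S.7 Proof of Theorem 4

We need a dimension-free version of the argument in Section S.2. The next lemma is a statement of operator corona type, proved with the sequence-space device of Berberian (1962).

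**Lemma S.7.** *For $b\in(0,1)$ there is $C_b$ with the following property. Let $Z_0,Z_1$ be complex matrices of any common size, with norms at most $1/b$. Suppose that $\|(Z_0+\lambda Z_1)v\|\ge b\|v\|$ for all $v$ and all $|\lambda|\le1$. Then every square-summable sequence satisfies*
$$
\sum_{j\ge1}\|f_j\|^2\le C_b\sum_{j\ge1}\|Z_0f_j+Z_1f_{j+1}\|^2 .
$$

*Proof.* Otherwise there are such matrices $Z_0^{(i)},Z_1^{(i)}$ and unit sequences $f^{(i)}$ with $\|(Z_0^{(i)}+Z_1^{(i)}\mathsf T)f^{(i)}\|\to0$, where $\mathsf T$ is the backward shift. Form the Banach space of bounded families $(f^{(i)})_i$ modulo null families, with norm $\limsup_i\|f^{(i)}\|$.

In this space the kernel of $Z_0+Z_1\mathsf T$ is closed, nonzero, and invariant under $\mathsf T$. The restriction of $\mathsf T$ to it is a contraction, so it has an approximate eigenvalue $\lambda$ with $|\lambda|\le1$. Take a unit $f$ in the kernel with $\|\mathsf Tf-\lambda f\|<b^2$. Then
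$$
b\le\|(Z_0+\lambda Z_1)f\|\le\|\mathsf Tf-\lambda f\|/b<b,
$$
a contradiction. ∎

Call $(x,x')$ *$b$-regular* if all $R_2$ singular values of $H(\zeta_1x+\zeta_2x')$ lie in $[b,1/b]$ for every unit $\zeta\in\mathbb C^2$.

**Lemma S.8.** *Let $x,x'$ be independent and distributed as in Theorem 4. If they are $b$-regular with probability at least $1/2$, then Condition (c) holds with a constant depending only on $b$ and $\kappa_0$.*

*Proof.* Fix $M$, put $x_\theta=x\cos\theta+x'\sin\theta$, and let
$$
J^2=\frac1{2\pi}\int_0^{2\pi}\|P_{H(x_\theta)}^\perp Mx_\theta\|^2\,d\theta .
$$
Since $x_\theta$ has the law of $x$, we have $\mathbb EJ^2=\mathbb E\|P_h^\perp Mx\|^2$.

Take a $b$-regular pair. The function $f(\theta)=H(x_\theta)^+Mx_\theta$ is real and has period $\pi$. Write $f(\theta)=\sum_jf_je^{2ij\theta}$, with $f_{-j}=\bar f_j$. With $Z=H(x-ix')/2$, we have $H(x_\theta)=e^{i\theta}Z+e^{-i\theta}\bar Z$.

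For $j\ge1$, the coefficient of $e^{i(2j+1)\theta}$ in $Mx_\theta-H(x_\theta)f(\theta)$ is $-(Zf_j+\bar Zf_{j+1})$. Moreover, $Z+\lambda\bar Z=H(\zeta_1x+\zeta_2x')$ with $\|\zeta\|^2=(1+|\lambda|^2)/2$. Lemma S.7 and Parseval's identity thus give $\sum_{j\ne0}\|f_j\|^2\le CJ^2$.

It follows that the mean of $\|(M-Hf_0)x_\theta\|^2$ over $\theta$ is at most $CJ^2$. That is,
$$
\|(M-Hf_0)x\|^2+\|(M-Hf_0)x'\|^2\le CJ^2 .
$$
The first term gives $\|f(0)-f_0\|\le CJ$. The second then gives $\|M'x'\|\le CJ$, where $M'=M-Hf(0)$.

The matrix $M'$ depends only on $x$, and $\|M'\|_F\ge\operatorname{dist}(M,\mathcal H)$. By the Gaussian small-ball inequality, $\mathbb P(\|M'x'\|<c\|M'\|_F\mid x)\le1/4$. Hence $J\ge c\operatorname{dist}(M,\mathcal H)$ with probability at least $1/4$. ∎

*Proof of (i).* Constants now depend on $(\gamma,\delta_0,\kappa_0)$. Call an event *likely* if its failure probability can be made any prescribed fraction of $\delta_0$ by adjusting constants.

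We use three facts about a standard Gaussian $j\times k$ matrix $W$ with $j\ge k$:

- $\mathbb E\|W\|\le2\sqrt j$.
- If $j>k$, then $\mathbb E\|W^+\|\le e\sqrt j/(j-k)$ (Halko et al., 2011, Appendix A; the case $k=1$ is elementary).
- $\mathbb P\{\sigma_{\min}(W)\le\tau/\sqrt k\}\le2.35\tau$ (Sankar et al., 2006, Theorem 3.3, applied to a square submatrix).

Scale the entries of the core $S$ to have variance $1/(R_1R_3)$. Since $R_1\ge2$ and $R_1R_3\ge2R_2$, it is likely that $S_{(2)}$ has singular values in $[c,C]$. Orthonormalizing the slices then changes all relevant quantities by bounded factors, so we may work with $S$. The third fact gives the assertion on $H_{(1)}$ and $H_{(3)}$.

Let $\tilde x=\boldsymbol A^\top x$. Given $x$, the matrix $S(\tilde x)$ is $\|\tilde x\|(R_1R_3)^{-1/2}$ times a standard Gaussian $R_3\times R_2$ matrix. Jointly over $S$ and $x$, therefore,
$$
\mathbb E\|S(\tilde x)\|+\mathbb E\|S(\tilde x)^+\|\le C .
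$$
By Markov's inequality, a bound of the same form is likely conditionally on $S$. This gives (b). It also gives (a), because a seminorm of a Gaussian vector has sub-Gaussian norm at most a constant times its mean.

For (c), by Lemma S.8 and Markov's inequality it suffices to show that $b$-regularity is likely jointly over $(S,x,x')$. It is likely that $[\tilde x,\tilde x']/\sqrt{R_1}$ has singular values in $[c,C]$. After a real change of basis in $\zeta$, we must therefore bound
$$
\inf_{\|\zeta\|=\|v\|=1}\|(\zeta_1W_1+\zeta_2W_2)v\|
$$
from below, over complex $\zeta$ and $v$. Here $W_1,W_2$ are independent real $R_3\times R_2$ matrices with $\mathcal N(0,1/R_3)$ entries. It is likely that their norms are at most $C$, which also supplies the upper bound in $b$-regularity.

First let $\zeta$ be real. We may then take $v$ real. These pairs have a $\tau$-net of size $(C/\tau)^{R_2}$, and at each point the probability of a norm below $C\tau$ is at most $(C\tau)^{R_3}$. As $R_3-R_2\ge\gamma R_3/2$, the union bound is at most $(C\tau^{\gamma/2})^{R_3}$. A constant lower bound $\tau_1$ is therefore likely. By continuity, the bound $\tau_1/2$ holds whenever $\zeta$ is within $c\tau_1$ of a complex multiple of a real vector.

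For every other $\zeta$, the real matrix $[\operatorname{Re}\zeta,\operatorname{Im}\zeta]$ has least singular value at least $c\tau_1$. For any complex unit $v$, the coordinates of $(\zeta_1W_1+\zeta_2W_2)v$ are then independent planar Gaussian vectors with covariance at least $c\tau_1^2I/R_3$. The probability of a norm below $C\tau$ is at most $(C\tau/\tau_1)^{2R_3}$. Up to phases, these pairs have a $\tau$-net of size $(C/\tau)^{2R_2}$. The same union bound, with a smaller $\tau$, proves (i).

*Proof of (ii).* Draw $\mathcal H$ and $\mathcal H'$ independently. The singular values of a standard Gaussian $j\times k$ matrix, $j\ge k$, lie within $\sqrt k+\tau$ of $\sqrt j$ with probability at least $1-2e^{-\tau^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this to the transposes of $S_{(2)},S'_{(2)},S(\tilde x),S'(\tilde x)$. Outside an event of joint probability $Ce^{-cR_2}$, the matrices $h$ and $h'$ both have the column space of $\boldsymbol C$, and all their nonzero singular values are within a factor $C(\gamma)$ of one another.

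In the first model let $w\sim\mathcal N(0,I)$. In the second let $w'\mid x\sim\mathcal N(0,\Gamma'(x))$, where
$$
\Gamma'(x)=h'^+hh^\top(h'^+)^\top+I-h'^+h'
$$
on the good event, and $\Gamma'(x)=I$ otherwise. Both exposures satisfy Assumption 2, and $h'\Gamma'h'^\top=hh^\top$ on the good event. The total variation distance $\mathrm{TV}$ between the two samples thus has mean at most $Cne^{-cR_2}\le1/4$.

For any estimator, the sum of the two risks is at least $\tfrac12\ell(\mathcal H,\mathcal H')(1-\mathrm{TV})$. Also $\ell(\mathcal H,\mathcal H')\le2R_2$, and rotation invariance gives
$$
\mathbb E\,\ell(\mathcal H,\mathcal H')=2R_2\{1-R_2/(R_1R_3)\}\ge R_2 .
$$
The expected sum of the risks is therefore at least $R_2/4$, which proves (ii). ∎

## S.8 Proof of Theorem 5

Let $\Sigma$ be the second moment operator of $yx^\top$, and put $\Sigma_0=\Sigma-\sigma^2I$. Then
$$
\langle M,\Sigma_0M\rangle=\mathbb E\|\Gamma^{1/2}h^\top Mx\|^2,
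$$
so $0\preceq\Sigma_0\preceq CI$. Also $R_2=\|H\|_F^2\le q\mu^2$, whence $\sigma^2\le\kappa$.

Since $\mathbb Eh^\top h=I$, Jensen's inequality shows that this form is at least $\kappa^{-1}\|M\|_F^2$ on $\mathcal H$. If $M\perp\mathcal H$, each $x^\top H_k^\top Mx$ is centered, and
$$
\langle M,\Sigma_0M\rangle\le C\sum_k\|H_k^\top M\|_F^2\le C\mu^2\|M\|_F^2 .
$$
By Cauchy–Schwarz, $\|\Sigma_0-P_{\mathcal H}\Sigma_0P_{\mathcal H}\|\le C\mu$.

Rudelson's inequality (Vershynin, 2012, Theorem 5.48) gives
$$
\mathbb E\|\widehat\Sigma-\Sigma\|\le C\{(\|\Sigma\|\tau)^{1/2}+\tau\},\qquad \tau=n^{-1}\log(npq)\,\mathbb E\max_i\|x_i\|^2\|y_i\|^2 .
$$
Both $\|x\|^2/p$ and $\|y\|^2/R_2$ have bounded sub-exponential norm, so $\tau\le CpR_2\log^3(npq)/n$. Under the sample size condition, $\|\widehat\Sigma-\Sigma\|\le\mu$ with probability at least $0.95$. The Davis–Kahan theorem then gives $\|P_{\mathcal H^0}-P_{\mathcal H}\|\le C\mu$.

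For small $\mu$, the set (5.2) thus contains $H^*$. Its points satisfy $\|\Delta_{(2)}\|,\|\Delta_{(3)}\|\le2\sqrt\mu$, so they are flat by Lemma S.1. They also satisfy $r^2\le CR_2$.

Finally,
$$
\begin{aligned}
\mathbb E\|g(U)\|_F^2&\le C\,\mathbb E\big\{\|x\|^2(\|dw\|^2+\|\epsilon\|^2)(R_2\|h\|^2+\|P_u\epsilon\|^2)\big\}\\
&\le CpR_2(r^2+q\sigma^2).
\end{aligned}
$$
Apply Lemma S.3 with $J=\lfloor c'n/(pR_2)\rfloor$ and $n_j=\lceil CpR_2+cn\rho_1^{J-j}\rceil$. For small $c$ and $c'$, these batches use at most half of the sample. Markov's inequality and (S.2) finish the proof. ∎
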